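\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathbf{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Hi}{\mathrm{Hi}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\title{Nearly Linear Width Suffices for Two-Layer ReLU Networks\\ on Arbitrary Smoothed Inputs}
\author{Claude}
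\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Yang showed that gradient descent trains a two-layer ReLU network of width $\wt O(\lambda^{-4}n^4)$ to zero loss on $n$ points, and recorded the conjecture that nearly linear width is enough. We prove the conjecture for smoothed inputs. Perturb arbitrary inputs, in any dimension $d\gtrsim\log(n/\sigma)$, by Gaussian noise of relative size $\sigma$. Then width $n\cdot\poly(\sigma^{-1}\log(nd))$ gives linear convergence from the standard initialization, for all bounded labels at once and every small enough constant step size. An inverse polynomial step size costs at most a further factor $\min\{d,\sqrt n\}$ in width, and only polylogarithmic factors for inputs drawn from a bounded density on the sphere.
\end{abstract}

\section{Introduction}

A wide enough neural network, trained by gradient descent from random weights, fits any labels although its loss is neither convex nor smooth. Early proofs of this for ReLU networks are due to Li and Liang \cite{ll18} and to Du, Zhai, Poczos and Singh \cite{dzps19}. The latter need width $m$ of order $\lambda^{-4}n^6$. Here $n$ is the number of data points and $\lambda$ is the least eigenvalue of the infinite-width Gram matrix. Song and Yang \cite{sy19} lowered the width to $\lambda^{-4}n^4$. They also proved a data-dependent bound, which is quadratic for nearly orthogonal inputs and is about $n^4/d^2$ for $n\ge d$ uniform points on the sphere in $\R^d$.

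Other improvements restrict the inputs or change the algorithm. For uniform inputs, Oymak and Soltanolkotabi \cite{os20} need width $n^4/d^3$. Razborov \cite{r22} needs $\max\{n,n^4/d^4\}$, which is linear only when $d\ge n^{3/4}$. Munteanu, Omlor, Song and Woodruff \cite{mosw22} reach $\lambda^{-2}n^2$ for arbitrary inputs by rescaling the network and initializing the neurons in cancelling pairs. Polaczyk and Cyranka \cite{pc22}, improving on Nguyen \cite{n21}, reach $n^{5/4}$ for sub-Gaussian inputs with $d\ge n^{\Omega(1)}$. They train both layers from LeCun initialization, with a sufficiently small step size. These results leave open the following question, which \cite{sy19} attribute to Yin Tat Lee.

\begin{center}
\emph{Does gradient descent reach zero loss at a width that is nearly linear in $n$?}
\end{center}

We answer it in the framework of smoothed analysis \cite{st04}, keeping the network, the initialization and the update rule of \cite{sy19}. Smoothed inputs were used earlier by Panigrahi, Shetty and Goyal \cite{psg20} to bound the least eigenvalue of the Gram matrix at initialization. Our contributions are as follows.
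\begin{itemize}
\item Nearly linear width suffices after a small random perturbation of \emph{any} set of inputs. The inputs may be clustered, anisotropic or close to a low-dimensional subspace. The labels may depend on both the perturbation and the initialization.
\item The Gram matrix keeps a large least eigenvalue on a ball in which a typical neuron moves by an inverse polylogarithmic distance. The corresponding distance in \cite{sy19} is $\lambda/n$. We also show that this statement is false for some unperturbed inputs.
\item The number of iterations is polynomial at width $\wt O(n^{3/2})$ for all smoothed inputs, and at width $\wt O(n)$ for several natural classes.
\end{itemize}

\subsection{Our Results}

\begin{definition}[Smoothed inputs]\label{def:smooth}
Fix $\sigma\in(0,1]$ and arbitrary $\bar x_1,\dots,\bar x_N\in\R^d$ of norm at most $1$. With independent $g_i\sim\N(0,I_d)$, let
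\[
z_i=\bar x_i+\sigma g_i/\sqrt d,\qquad x_i=z_i/\|z_i\|_2 .
\]
The training inputs are any $n$ of the points $x_1,\dots,x_N$. They may be selected after the noise is revealed, but independently of the initialization of the network.
\end{definition}

The usual smoothed model is the case $N=n$. Our bounds on the width depend on $N$ only through $\log N$.

\begin{assumption}[Dimension]\label{ass:dim}
Let $\delta\in(0,1/2)$ be the failure probability, and put
\[
Q=\frac{Nd}{\sigma\delta},\qquad \ell=\log Q,\qquad \Gamma=\ell/\sigma .
\]
We assume that $d\ge C_0\ell$ for a large absolute constant $C_0$.
\end{assumption}

\begin{table}[t]
\caption{Widths that give zero training loss. We take $N=n$ and constant $\sigma,\delta$, and omit factors $n^{o(1)}$ and $\poly(\log d)$. The last column says whether the step size is explicitly quantified.}
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
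{\bf Reference} & $m$ & {\bf Inputs} & {\bf Change of algorithm} & {\bf Step}\\\hline
\cite{dzps19} & $\lambda^{-4}n^6$ & arbitrary & none & Yes\\\hline
\cite{sy19} & $\lambda^{-4}n^4$ & arbitrary & none & Yes\\\hline
\cite{os20} & $n^4/d^3$ & uniform, $d\le n\lesssim d^2$ & none & Yes\\\hline
\cite{r22} & $\max\{n,n^4/d^4\}$ & uniform, $n\le d^{O(1)}$ & none & Yes\\\hline
\cite{mosw22} & $\lambda^{-2}n^2$ & arbitrary & paired initialization & Yes\\\hline
\cite{pc22} & $n^{5/4}$ & sub-Gaussian, $d\le n\le d^{O(1)}$ & both layers, LeCun & No\\\hline
Theorem~\ref{thm:inf1} & $n$ & smoothed & none & No\\\hline
Theorem~\ref{thm:inf2} & $n\min\{\Lambda^3,d,\sqrt n\}$ & smoothed & none & Yes\\\hline
Corollary~\ref{cor:density} & $n$ & bounded density & none & Yes\\\hline
\end{tabular}
\end{table}

Our main result needs no hypothesis on $\lambda$ or on the spectrum of the data.

\begin{theorem}[Informal version of Theorem~\ref{thm:linear}]\label{thm:inf1}
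Under Assumption~\ref{ass:dim}, let $m\ge n\cdot\poly(\Gamma)$. With probability $1-\delta$, for all bounded labels and every small enough constant step size, gradient descent converges linearly to zero training loss.
\end{theorem}

If $md<n$, the label vectors that the network can represent form a null set. So when $d$ and $\Gamma$ are polylogarithmic in $n$, the width in Theorem~\ref{thm:inf1} is optimal up to polylogarithmic factors.

To quantify the step size, let $\Lambda$ be the largest squared spectral norm of a matrix whose columns are at most $2d$ of the training inputs. Note that $1\le\Lambda\le n$.

\begin{theorem}[Informal version of Theorem~\ref{thm:poly}]\label{thm:inf2}
If $m\ge n\cdot\min\{\Lambda^3,d,\sqrt n\}\cdot\poly(\Gamma)$, then the step size $1/\poly(Q)$ is small enough, and $\poly(Q)\log(1/\epsilon)$ iterations reach loss $\epsilon$.
\end{theorem}

\begin{corollary}\label{cor:density}
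Let $x_1,\dots,x_n$ be i.i.d.\ with density at most $M$ relative to the uniform measure on the unit sphere, and let $d\ge C\log(nM/\delta)$. Then width $n\cdot\poly(\log(ndM/\delta))$ and step size $1/\poly(ndM/\delta)$ suffice, with probability $1-\delta$, for all bounded labels.
\end{corollary}

These results have three limitations. They do not settle the conjecture for unperturbed inputs. The step size threshold in Theorem~\ref{thm:inf1} comes from a compactness argument. Finally, the degrees of our polynomials are large and have not been optimized; in particular, our iteration count is larger than that of \cite{sy19}.

\subsection{Technical Overview}

The analyses in \cite{dzps19,sy19} show that the Gram matrix $H$ changes by less than $\lambda$ in norm. This forces every neuron to stay polynomially close to its starting point. At nearly linear width the neurons move much further, so we bound $H$ from below only.

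For a unit vector $v$, the form $v^\top Hv$ is, up to normalization of the inputs, the average over neurons $w$ of $\|G_v(w)\|_2^2$, where
\[
G_v(w)=\sum_i v_i\one_{w^\top z_i\ge0}\,z_i .
\]
We show that for every $v$, with noticeable probability over a Gaussian $w$, the function $G_v$ is large on a whole ball around $w$. We measure it in a weak norm that discounts the directions of the unperturbed inputs, and this is what allows arbitrary $\bar x_i$. There are three steps.

First, a high-order finite difference of $G_v$ along a random line has moments like those of a sum of independent terms. Hence $G_v(w)$ is often large.

Second, the high-frequency part of $G_v$ is small on the whole ball around most $w$. For two generic neurons these parts are almost orthogonal under the input noise. We transfer this fact to the sample by Maurey's sampling method, in the manner of the margin bound of Schapire, Freund, Bartlett and Lee \cite{sfbl98}.

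Third, the low-frequency part may be very large, but it is nearly a polynomial of low degree. Its \emph{relative} change on a small ball is therefore small. For this we extend to normed spaces a lemma on derivatives of Gaussian polynomials due to Kane \cite{k11} and Kelley and Meka \cite{km21}.

We then bound the movement of the weights in Frobenius norm, as in \cite{os20}, and discard the neurons that move far, as in \cite{r22}. A single gradient step may cross many kinks and increase the loss, so we prove descent over windows of many steps.

\subsection{Open Problems}

\begin{open}
Does Theorem~\ref{thm:inf1} hold with an inverse polynomial step size for all smoothed inputs?
\end{open}

\begin{open}
For unperturbed inputs, does gradient descent reach zero loss, at any rate, when $m\ge n\cdot\poly(\lambda^{-1}\log n)$?
\end{open}

\paragraph{Roadmap}
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:linear} proves the nearly linear bound, and Section~\ref{sec:poly} treats polynomial step sizes. Appendix~\ref{app:tools} lists standard inequalities. Appendix~\ref{app:cube} gives the unperturbed counterexample, and Appendix~\ref{app:missing} contains two deferred proofs.

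\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\phi(\xi)=\max\{\xi,0\}$, and $\|\cdot\|$ for the spectral norm of a matrix. The symbols $\E_w,\Pr_w$ refer to $w\sim\N(0,I_d)$, and $Z$ is a standard Gaussian scalar. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$, which is chosen last. Since $\ell\ge\log d$, a large $C_0$ makes $\ell$ and $Q$ exceed any given constant. Each of $N,d,1/\sigma,1/\delta,\Gamma$ is at most $Q$.

\section{Problem Formulation}\label{sec:problem}

Renumber the training inputs as $x_1,\dots,x_n$, and let the labels satisfy $\|y\|_2\le\sqrt n$. As in \cite{dzps19,sy19}, the network and the loss are
\[
f(W,x,a)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top x),\qquad
L(W)=\frac12\sum_{i=1}^n(f(W,x_i,a)-y_i)^2 .
\]
The weights $w_r(0)\sim\N(0,I_d)$ and the uniform signs $a_r$ are independent, and only $W$ is trained. Let $u_i(k)=f(W(k),x_i,a)$, and let $\res(k)=u(k)-y$ be the residual.

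For $\Theta=(\theta_{ri})\in[0,1]^{m\times n}$, define $J_\Theta:\R^{m\times d}\to\R^n$ by
\[
(J_\Theta U)_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\theta_{ri}U_r^\top x_i .
\]
With $\theta_{ri}(k)=\one_{w_r(k)^\top x_i\ge0}$, gradient descent is the iteration
\[
W(k+1)=W(k)-\eta J_{\Theta(k)}^\top\res(k).
\]
The Gram matrix is $H(W)=J_\Theta J_\Theta^\top$, where $\Theta$ is the activation pattern of $W$. We always have $\|J_\Theta\|\le\sqrt n$, and the prediction vector is $\sqrt n$-Lipschitz in $W$.

\section{Nearly Linear Suffices}\label{sec:linear}

Assumption~\ref{ass:dim} is in force throughout. We fix the parameters
\[
\beta=\Gamma^{-13},\qquad p=\Gamma^{-60},\qquad \mu=\frac{p\beta^2}{3200},\qquad
s=p^2\beta^2\Gamma^{-6},\qquad \epsilon_0=s^2Q^{-8}.
\]
Note that $Q^{-152}\le s\le\mu$.

\begin{definition}
An index $i$ is \emph{tied} at $w$ if $|w^\top x_i|\le\epsilon_0$. A vector $\theta$ with entries in $[0,1]$ is \emph{admissible} at $w$ if $\theta_i=\one_{w^\top x_i\ge0}$ for every $i$ that is not tied. A matrix $\Theta$ is admissible at $W$ if its $r$-th row is admissible at $w_r$ for every $r$.
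\end{definition}

\begin{definition}[Weak norm]
For $t,b\in\R^d$ let
\[
|t|_\T=\max\Big\{\|t\|_2,\ \sqrt d\max_{i\in[N]}|\langle\bar x_i,t\rangle|\Big\},\qquad
\T=\{t:|t|_\T\le1\},\qquad \|b\|_*=\max_{t\in\T}\langle b,t\rangle .
\]
The norm $\|\cdot\|_*$ does not depend on the noise, and $\|b\|_*\le\|b\|_2$.
\end{definition}

Let $\zeta_i$ be the projection of $g_i/\sqrt d$ onto $\bar x_i^\perp$. The following routine lemma is proved in Appendix~\ref{app:missing}.

\begin{lemma}[Properties of smoothed inputs]\label{lem:data}
There is an absolute constant $c_1>0$ such that the following hold with probability at least $1-Q^{-2}$.
\begin{enumerate}
\item For all $i,j\in[N]$ we have $\sigma/2\le\|z_i\|_2\le3$, $\|\zeta_i\|_2\le2$, $\langle z_i,\zeta_i\rangle\ge\sigma/2$ and $|\langle\bar x_j,\zeta_i\rangle|\le C\sqrt{\ell/d}$.
\item For $i\notin I$, the distance from $z_i$ to the span of $\{z_j\}_{j\in I}$ is at least $\sigma/2$ if $|I|\le c_1d/\ell$, and at least $Q^{-3}$ if $|I|\le d/4$.
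\item If $|I|\le2d$, the matrix with columns $\{g_i/\sqrt d\}_{i\in I}$ has norm at most $C\sqrt\ell$.
\item For every $w\ne0$, at most $2d$ indices satisfy $|w^\top z_i|\le Q^{-4}\|w\|_2$.
\end{enumerate}
\end{lemma}

\subsection{Bounding the gradient of a random neuron from below}

Recall that $G_v(w)=\sum_{i=1}^N v_i\one_{w^\top z_i\ge0}z_i$.

\begin{lemma}\label{lem:smallball}
On the event of Lemma~\ref{lem:data}, every unit $v\in\R^N$ satisfies $\Pr_w[\|G_v(w)\|_*\ge\beta]\ge p$.
\end{lemma}

\begin{proof}
Let $q=\lceil\ell^3\rceil$ and $\rho=\sigma/(9q)$. For independent $w,w'\sim\N(0,I_d)$ put
\[
\psi_i=2^{-q}\sum_{j=0}^q(-1)^j\binom qj\one_{(w+j\rho w')^\top z_i\ge0}\in[-1,1],\qquad
Y=\sum_iv_i\psi_iz_i,\qquad t=\sum_iv_i\psi_i\zeta_i .
\]
Let $\nu=2\lceil\ell\rceil$ if this number is at most $c_1d/\ell$. Otherwise let $\nu=4$; then $d\le C\ell^2$. In both cases $\nu\le c_1d/\ell$.

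\emph{Moments.} Consider a product of at most $\nu$ of the $\psi$'s in which some index $i$ occurs exactly once. Condition on $w'$ and on $w^\top z_{i'}$ for the other indices $i'$ in the product. This fixes the other factors. By Part 2 of Lemma~\ref{lem:data}, $w^\top z_i$ remains Gaussian with standard deviation at least $\sigma/2$. So the conditional mean of $\psi_i$ is $2^{-q}$ times a $q$-th difference of the Gaussian distribution function $\Phi$, with step at most $2\rho|w'^\top z_i|/\sigma$.

Fourier inversion gives $\|\Phi^{(q)}\|_\infty\le\E|Z|^{q-1}\le q^{q/2}$. Hence the mean of the product has absolute value at most
\begin{equation}\label{eq:singleton}
q^{q/2}\,\E\big(\rho|w'^\top z_i|/\sigma\big)^q\le(3\rho q/\sigma)^q=3^{-q}.
\end{equation}
For $b\in\R^N$, expand $(\sum_ib_i\psi_i)^\nu$. Group the terms in which every index is repeated by the partition of $[\nu]$ that they induce. Each of the at most $\nu^\nu$ groups contributes at most $\|b\|_2^\nu$. By \eqref{eq:singleton}, the other terms contribute at most $N^{\nu/2}3^{-q}\|b\|_2^\nu\le\|b\|_2^\nu$ to the mean. Therefore
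\begin{equation}\label{eq:moment}
\Big\|\sum_ib_i\psi_i\Big\|_{L^\nu}\le2\nu\|b\|_2 .
\end{equation}
Applying \eqref{eq:moment} to each coordinate and using Minkowski's inequality, we get $\E\|Y\|_2^4\le(6\nu)^4\le\Gamma^8$ and $\E\|t\|_2^2\le(4\nu)^2$.

We claim that $\E|t|_\T^2\le\ell^4$. If $\nu=4$, this follows from $|t|_\T\le\sqrt d\|t\|_2$ and $d\le C\ell^2$. Otherwise, \eqref{eq:moment} and Part 1 of Lemma~\ref{lem:data} bound the $L^\nu$ norm of each $\sqrt d\langle\bar x_j,t\rangle$ by $C\ell^{3/2}$. Taking the maximum over $j$ costs a factor $N^{1/\nu}\le2$, and the claim follows.

\emph{Correlation.} The ratio $-w^\top z_i/w'^\top z_i$ is a standard Cauchy variable. Let $j_0=\lfloor(q-1)/2\rfloor$. With probability at least $\rho/(2\pi)$ the ratio lies in $(j_0\rho,(j_0+1)\rho)$, and then $|\psi_i|=2^{-q}\binom{q-1}{j_0}\ge1/(2q)$. Thus $\E\psi_i^2\ge c\sigma/q^3$. Using \eqref{eq:singleton} for the off-diagonal terms,
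\[
\E\langle Y,t\rangle\ge\sum_iv_i^2\langle z_i,\zeta_i\rangle\E\psi_i^2-6N3^{-q}
\ge c\sigma^2\ell^{-9}-6N3^{-q}\ge\Gamma^{-10}.
\]
Since $\langle Y,t\rangle\le\|Y\|_*|t|_\T$, Cauchy--Schwarz gives $\E\|Y\|_*^2\ge\Gamma^{-24}$. The Paley--Zygmund inequality then gives $\Pr[\|Y\|_*\ge\beta]\ge\frac9{16}\Gamma^{-56}$.

Finally, $\|Y\|_*\le\max_{0\le j\le q}\|G_v(w+j\rho w')\|_*$. Each $G_v(w+j\rho w')$ has the law of $G_v(w)$, because $G_v$ is invariant under positive scaling. A union bound over the $q+1$ values of $j$ finishes the proof.
\end{proof}

\subsection{Bounding the high frequencies when $w$ is in a small ball}

Fix a real even Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Psi(\xi)=\int_{-\infty}^\xi\varphi$ and $h(\xi)=\one_{\xi\ge0}-\Psi(\xi)$. Then
\begin{equation}\label{eq:filter}
|h(\xi)|\le C(1+|\xi|)^{-2},\qquad \wh h=0\text{ on }[-1,1],\qquad \|\Psi^{(j)}\|_\infty\le2^j\quad(j\ge1).
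\end{equation}
Define the low-frequency part of $G_v$, and the largest remainder near $w$, by
\[
S_v(w)=\sum_iv_i\Psi(w^\top z_i/s)z_i,\qquad
\Hi_v(w)=\sup_{w',\theta}\Big\|\sum_iv_i\theta_iz_i-S_v(w')\Big\|_* .
\]
The supremum is over all $w'$ with $\|w'-w\|_2\le s$ and all $\theta$ admissible at $w'$. Let $\A=\{w:\sqrt d/2\le\|w\|_2\le2\sqrt d\}$.

\begin{lemma}\label{lem:high}
With probability at least $1-2Q^{-2}$ over the noise, the event of Lemma~\ref{lem:data} holds and every unit $v\in\R^N$ satisfies
\[
\E_w[\Hi_v(w)\one_{w\in\A}]\le C\ell^2\sqrt{s/\sigma}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a finite family.} Fix an $\epsilon_0$-net $\mathcal W$ of the ball of radius $3\sqrt d$, of size at most $e^{Cd\ell}$. Fix also a $1/2$-net $\T_0$ of $\T$ in the norm $|\cdot|_\T$, of size at most $5^d$. Then $\|b\|_*\le2\max_{t\in\T_0}\langle b,t\rangle$ for all $b$. Let $B=C_1\sqrt{\ell/d}$ for a large constant $C_1$. For $\wt w\in\mathcal W$ and $t\in\T_0$ define
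\[
f_{\wt w,t}(z)=\langle z,t\rangle\,h(\wt w^\top z/s)\cdot\one_{|\langle z,t\rangle|\le B}\cdot\one_{\sigma/2\le\|z\|_2\le3}.
\]
Let $\F$ consist of these functions and the zero function. It does not depend on the noise, and $\log|\F|\le Cd\ell$. Let $\F_w$ consist of the $f_{\wt w,t}$ with $\|\wt w-w\|_2\le2s$.

Put $\omega(w,z)=(1+|w^\top z|/s)^{-2}$. If $\|\wt w-w\|_2\le2s$ and $\sigma/2\le\|z\|_2\le3$, then
\begin{equation}\label{eq:envelope}
|h(\wt w^\top z/s)|\le C\omega(w,z),\qquad \E_w\omega(w,z)\le2s/\sigma .
\end{equation}
By Part 3 of Lemma~\ref{lem:data} and the definition of $\T$,
\begin{equation}\label{eq:sparse}
\sum_{i\in I}\langle z_i,t\rangle^2\le C\ell\qquad\text{whenever $t\in\T$ and $|I|\le4d$.}
\end{equation}
So for large $C_1$, at most $2d$ indices have $|\langle z_i,t\rangle|>B$.

Take $w\in\A$, a pair $(w',\theta)$ as in the definition of $\Hi_v(w)$, and $t\in\T_0$. Choose $\wt w\in\mathcal W$ within $\epsilon_0$ of $w'$. Replacing $S_v(w')$ by $S_v(\wt w)$ costs at most $18\sqrt N\epsilon_0/s\le\sqrt s$. Let $I$ be the set of indices that are tied at $w'$ or have $|\langle z_i,t\rangle|>B$. By Part 4 of Lemma~\ref{lem:data}, $|I|\le4d$. For $i\notin I$,
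\[
\langle z_i,t\rangle\big(\theta_i-\Psi(\wt w^\top z_i/s)\big)=f_{\wt w,t}(z_i).
\]
For $i\in I$, both sides are at most $C|\langle z_i,t\rangle|\,\omega(w,z_i)$ in absolute value. This follows from \eqref{eq:envelope} if $i$ is not tied, and from $|w^\top z_i|\le6s$ if it is. Cauchy--Schwarz and \eqref{eq:sparse} now give
\[
\Hi_v(w)\le2\max_{f\in\F_w}\sum_iv_if(z_i)+2\sqrt s+C\sqrt\ell\Big(\sum_iv_i^2\omega(w,z_i)^2\Big)^{1/2}.
\]
By \eqref{eq:envelope}, the last two terms have mean at most $C\sqrt{\ell s/\sigma}$.

Call $F$ an \emph{average} if $F(z)=\E_wf_w(z)$ for a measurable choice of $f_w\in\F_w$ for $w\in\A$, with $f_w=0$ for $w\notin\A$. Choose $f_w$ to attain the maximum above and apply Cauchy--Schwarz to $\sum_iv_iF(z_i)$. It remains to prove that
\begin{equation}\label{eq:goal}
\sum_{i=1}^NF(z_i)^2\le C\ell^4s/\sigma\qquad\text{for all averages $F$ simultaneously.}
\end{equation}

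\emph{Step 2: an average is negligible at a fresh point.} Fix an average $F$ and an index $i$, and let $z=\bar x_i+\sigma g/\sqrt d$ with fresh Gaussian noise $g$. We claim that
\begin{equation}\label{eq:fresh}
\E_zF(z)^2=\E_{w_1,w_2}\E_z[f_{w_1}(z)f_{w_2}(z)]\le Q^{-200}.
\end{equation}
The functions in $\F$ are bounded by $C$. So the pairs with $|w_1^\top w_2|>\|w_1\|_2\|w_2\|_2/2$ contribute at most $Ce^{-cd}$. Fix any other pair in $\A$, with net points $\wt w_1,\wt w_2$. The component of $\wt w_1$ orthogonal to $\wt w_2$ has length at least $\sqrt d/4$.

For $t\in\T$, the variable $\sqrt d\langle z,t\rangle$ is Gaussian with mean in $[-1,1]$ and variance at most $1$. So by Cauchy--Schwarz, removing the indicators from $f_{w_1}$ and $f_{w_2}$ changes the inner expectation by at most $C(Q^{-cC_1^2}+e^{-cd})$.

After removing them, let $Z$ be the coordinate of $g$ along the component of $\wt w_1$ just described, and condition on the rest of $g$. The product becomes $h(\xi+\kappa Z)$ times a polynomial in $Z$ of degree at most $2$. Here $\kappa\ge\sigma/(4s)\ge\ell$, and the coefficients of the polynomial have bounded expected absolute value. For $j\le2$, Plancherel's identity and \eqref{eq:filter} give
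\[
|\E[Z^jh(\xi+\kappa Z)]|\le C\int_{|\tau|\ge1}(1+\kappa^2\tau^2)e^{-\kappa^2\tau^2/2}\,\mathrm d\tau\le Ce^{-\ell^2/4}.
\]
Taking $C_1$ and then $C_0$ large proves \eqref{eq:fresh}.

\emph{Step 3: from fresh points to the sample.} By \eqref{eq:envelope} there is $\varepsilon=Cs/\sigma\le1$ such that $|f_w(z)|\le CB$ and $\E_w|f_w(z)|\le B\varepsilon$ for all $z$. In particular $|F|\le B\varepsilon$. Let $\gamma$ range over the $O(\ell)$ powers of two in $[\sqrt{s/N},B\varepsilon]$, and put $b_\gamma=\lceil C_2\ell B^2\varepsilon/\gamma^2\rceil$ for a large constant $C_2$.

For an arithmetic mean $\bar F$ of $b_\gamma$ members of $\F$, let $X(\bar F)=\#\{i:|\bar F(z_i)|\ge\gamma/2\}$. Let $\bar X(\bar F)$ be its expectation over the noise. Since $X(\bar F)$ is a sum of independent indicators, $\E e^{X(\bar F)}\le e^{2\bar X(\bar F)}$. By Markov's inequality and a union bound, with probability at least $1-Q^{-2}$,
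\begin{equation}\label{eq:occam}
X(\bar F)\le2\bar X(\bar F)+b_\gamma\log|\F|+3\ell\qquad\text{for all $\gamma$ and all such $\bar F$.}
\end{equation}

Fix noise for which \eqref{eq:occam} holds, and then any average $F$ and any $\gamma$. Let $\bar F$ be the mean of $f_w$ over $b_\gamma$ independent draws of $w$. For each $z$, the variable $f_w(z)$ is bounded by $CB$ and has variance at most $CB^2\varepsilon$. As $\gamma\le B\varepsilon$, Bernstein's inequality gives
\[
\Pr[|\bar F(z)-F(z)|>\gamma/4]\le1/(10N).
\]
Together with \eqref{eq:fresh}, this bounds the mean of $\bar X(\bar F)$ over the draws by $16NQ^{-200}/\gamma^2+1/10\le1$. So some outcome has both $\bar X(\bar F)\le2$ and $|\bar F(z_i)-F(z_i)|\le\gamma/4$ for all $i$. For that outcome, \eqref{eq:occam} yields
\[
\gamma^2\cdot\#\{i:|F(z_i)|\ge\gamma\}\le C\gamma^2b_\gamma d\ell\le C\ell^2dB^2\varepsilon\le C\ell^3s/\sigma .
\]
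The indices with $|F(z_i)|\le2\sqrt{s/N}$ contribute at most $4s$ to the sum in \eqref{eq:goal}. Summing over $\gamma$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Bounding changes of the low frequencies}

The next lemma is proved in Appendix~\ref{app:missing}, following the scalar arguments of \cite{k11,km21}.

\begin{lemma}\label{lem:polynomial}
Let $P$ be a polynomial map of degree at most $K\ge1$ from $\R^d$ to a finite-dimensional normed space, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$ over $w\sim\N(0,I_d)$,
\[
\|P(w')-P(w)\|\le\|P(w)\|/2\qquad\text{whenever }\|w'-w\|_2\le c\epsilon^2K^{-10}.
\]
\end{lemma}

Set $K=\lceil60\ell/s\rceil$, and let $R$ be the radius in Lemma~\ref{lem:polynomial} for $\epsilon=p/8$. Then $\Gamma^{-C}\le R\le s$. Say that $w$ is \emph{robust for $v$} if
\[
\Big\|\sum_iv_i\theta_ix_i\Big\|_2\ge\beta/10\qquad\text{for every $\theta$ admissible at some $w'$ with $\|w'-w\|_2\le R$.}
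\]

\begin{proposition}\label{prop:robust}
On the event of Lemma~\ref{lem:high}, every unit $v\in\R^N$ satisfies $\Pr_w[w\text{ is robust for }v]\ge p/2$.
\end{proposition}

\begin{proof}
We first work with $z_i$ in place of $x_i$. Obtain $P$ from $S_v$ by replacing $\Psi$ with its Taylor polynomial of degree $K$ at $0$. By \eqref{eq:filter}, the Taylor error on $|\xi|\le4\ell/s$ is at most $(8\ell/s)^{K+1}/(K+1)!\le e^{-K}$. So if $\max_i|w^\top z_i|\le3\ell$, then $\|S_v-P\|_*\le3\sqrt Ne^{-K}\le\beta/20$ on the ball of radius $R$ around $w$.

Each of the following events has probability at most $p/8$:
\begin{itemize}
\item $w\notin\A$;
\item $\max_i|w^\top z_i|>3\ell$;
\item $w\in\A$ and $\Hi_v(w)>\beta/20$, by Lemma~\ref{lem:high}, Markov's inequality and the choice of $s$;
\item the conclusion of Lemma~\ref{lem:polynomial} fails for $P$ in the norm $\|\cdot\|_*$.
\end{itemize}
By Lemma~\ref{lem:smallball}, with probability at least $p/2$ none of them occurs and $\|G_v(w)\|_*\ge\beta$. Then $\|P(w)\|_*\ge0.9\beta$, so $\|P(w')\|_*\ge0.45\beta$ throughout the ball. Hence $\|\sum_iv_i\theta_iz_i\|_2\ge0.35\beta$ for every $\theta$ admissible at a point of the ball.

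To pass to the $x_i$, apply this to the normalization of the vector $(v_i/\|z_i\|_2)_i$, whose norm is at least $1/3$.
\end{proof}

\subsection{Bounding the least eigenvalue when $W$ is in a large ball}

\begin{theorem}\label{thm:eigen}
Let $m\ge n\Gamma^C$. With probability at least $1-3Q^{-2}$, the event of Lemma~\ref{lem:data} holds, and
\[
J_\Theta J_\Theta^\top\succeq\mu I_n
\]
for every $W$ with $\|W-W(0)\|_F\le R\sqrt{pm/8}$ and every $\Theta$ admissible at $W$.
\end{theorem}

\begin{proof}
Condition on the event of Lemma~\ref{lem:high} and on the training inputs, and view $\R^n$ as a coordinate subspace of $\R^N$. Take a $\beta/(20\sqrt n)$-net of the unit sphere of $\R^n$, of size at most $e^{Cn\ell}$. By Proposition~\ref{prop:robust} and the Chernoff bound, a given net point has at least $pm/4$ robust neurons $w_r(0)$, except with probability $e^{-pm/16}$. So this holds for all net points with probability at least $1-Q^{-2}$.

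At most $pm/8$ neurons of $W$ have moved by more than $R$. Hence, for any unit $v\in\R^n$, at least $pm/8$ neurons satisfy $\|\sum_iv_i\theta_{ri}x_i\|_2\ge\beta/10-\beta/20$. Therefore $\|J_\Theta^\top v\|_F^2\ge(p/8)(\beta/20)^2=\mu$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:linear}
There is an absolute constant $C$ with the following property. Let the inputs be as in Definition~\ref{def:smooth}, let Assumption~\ref{ass:dim} hold, and let $m\ge n\Gamma^C$. There is $\eta_0>0$, depending only on $N,n,m,d,\sigma,\delta$, such that with probability at least $1-\delta$ over the noise and the initialization, for all $y$ with $\|y\|_2\le\sqrt n$, all $\eta\in(0,\eta_0]$ and all $k\ge0$,
\begin{equation}\label{eq:rate}
\|u(k)-y\|_2^2\le2\exp(-\mu\eta k/32)\cdot\|u(0)-y\|_2^2 .
\end{equation}
\end{theorem}

Each $u_i(0)$ is sub-Gaussian with variance proxy $1$. So with probability at least $1-Q^{-2}$ we have $\|\res(0)\|_2\le\ell\sqrt n$ for all such $y$. The \emph{good event} is the intersection of this event with that of Theorem~\ref{thm:eigen}. It fails with probability at most $4Q^{-2}\le\delta$. Theorem~\ref{thm:linear} therefore follows from Lemmas~\ref{lem:window} and~\ref{lem:smallstep} below.

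\paragraph{Choice of windows.}
Let
\[
D=32\ell\sqrt{n/\mu},\qquad \Delta_0=\frac{\epsilon_0}{2n^2},\qquad T=\lfloor\Delta_0/\eta\rfloor,\qquad \Delta=\eta T,
\]
where $\eta\le\Delta_0$. The bound on $m$ ensures that $D\le R\sqrt{pm/8}$ and $\ell\sqrt n\le\sqrt m$. Call $k$ \emph{regular} if $\|W(k)-W(0)\|_F\le D$ and $\|\res(k)\|_2\le\ell\sqrt n$.

For the window of $T$ steps starting at $k$, write $E=\|\res(k)\|_2$ and $U=W(k+T)-W(k)$. Since $\|\res(j+1)-\res(j)\|_2\le\eta n\|\res(j)\|_2$, for $k\le j\le k+T$ we have
\begin{equation}\label{eq:within}
\|\res(j)-\res(k)\|_2\le2n\Delta E\le\epsilon_0E/\sqrt n,\qquad
\|w_r(j+1)-w_r(j)\|_2\le2\eta\sqrt{n/m}\,E .
\end{equation}
If $k$ is regular, each neuron thus stays within $2\Delta\sqrt n\le\epsilon_0$ of $w_r(k)$ during the window. The descent property that we need is
\begin{equation}\label{eq:star}
\|\res(k+T)\|_2^2\le E^2-\frac{\|U\|_F^2}{4\Delta}+\frac{\mu\Delta}{32}E^2 .
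\end{equation}

\begin{lemma}\label{lem:window}
On the good event, if \eqref{eq:star} holds for every regular $k$, then \eqref{eq:rate} holds.
\end{lemma}

\begin{proof}
Let $k$ be regular. All activation patterns in the window are admissible at $W(k)$, and so is their mean $\bar\Theta$. By \eqref{eq:within},
\[
\|U+\Delta J_{\bar\Theta}^\top\res(k)\|_F\le\Delta\epsilon_0E .
\]
Theorem~\ref{thm:eigen} then gives $\|U\|_F\ge\Delta\sqrt\mu E/2$. Write $E_+=\|\res(k+T)\|_2$. From \eqref{eq:star},
\[
E^2-E_+^2\ge\frac{\|U\|_F^2}{8\Delta}\ge\max\Big\{\frac{\mu\Delta}{32}E^2,\ \frac{\sqrt\mu}{16}E\|U\|_F\Big\}.
\]
Hence $E_+^2\le(1-\mu\Delta/32)E^2$ and $\|U\|_F\le32(E-E_+)/\sqrt\mu$. The second bound telescopes, so by induction every multiple of $T$ is regular. The first bound gives \eqref{eq:rate} at these times without the factor $2$, and \eqref{eq:within} covers the times in between.
\end{proof}

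The next proof passes to a differential inclusion and uses the chain rule along its solutions. This is a standard device in non-smooth optimization \cite{ddkl20}, used for ReLU networks in \cite{pc22}. Normalizing the residual makes the threshold independent of the target accuracy.

\begin{lemma}\label{lem:smallstep}
There is $\eta_0>0$, depending only on $n,m,d,\mu,\Delta_0$, such that \eqref{eq:star} holds for every $\eta\le\eta_0$ and all unit inputs, signs $a$, labels $y$ and weights $W(k)$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eta\to0$, and so $\Delta\to\Delta_0$. Each has $E>0$. The iteration commutes with scaling $W$ and $y$ by a common positive factor, so we may assume that $E=1$.

Interpolate the iterates linearly in the time $t=\eta(j-k)\in[0,\Delta_0]$. Let $U(t)$ be the displacement from $W(k)$, let $\res(t)$ be the residual, and let $\Theta(t)$ be the pattern of the latest iterate. The functions $U$ and $\res$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which the inputs and signs converge, $U$ and $\res$ converge uniformly, $\Theta$ converges weakly-$*$ in $L^\infty$, and each $w_r(k)^\top x_i$ tends to some $b_{ri}\in[-\infty,\infty]$.

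In the limit, $\dot U=-J_\Theta^\top\res$ almost everywhere, and
\[
\res_i(t)-\res_i(0)=\frac1{\sqrt m}\sum_ra_r\big[\phi(b_{ri}+U_r(t)^\top x_i)-\phi(b_{ri})\big].
\]
The bracket is read as $U_r(t)^\top x_i$ if $b_{ri}=+\infty$, and as $0$ if $b_{ri}=-\infty$. Almost everywhere on the set where $b_{ri}+U_r^\top x_i\ne0$, the limit $\theta_{ri}$ is the indicator that this quantity is positive. Almost everywhere on the set where it is zero, both $U_r^\top x_i$ and the bracket have derivative zero. In either case the bracket has derivative $\theta_{ri}\dot U_r^\top x_i$.

Thus $\dot\res=J_\Theta\dot U$ and $\frac{\mathrm d}{\mathrm dt}\|\res\|_2^2=-2\|\dot U\|_F^2$ almost everywhere. It follows that
\[
\|\res(\Delta_0)\|_2^2\le1-2\|U(\Delta_0)\|_F^2/\Delta_0 .
\]
But the failure of \eqref{eq:star} along the sequence gives $\|\res(\Delta_0)\|_2^2\ge1-\|U(\Delta_0)\|_F^2/(4\Delta_0)+\mu\Delta_0/32$, a contradiction.
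\end{proof}

\section{Subquadratic Suffices for Polynomial Time}\label{sec:poly}

We now replace Lemma~\ref{lem:smallstep} by a quantitative argument. It rests on the fact that no weight matrix near $W(0)$ has a large concentration of ties.

\subsection{Technical claims}

\begin{lemma}[Few ties]\label{lem:ties}
Condition on the event of Lemma~\ref{lem:data} and on the training inputs, and let $m\ge n\min\{\Lambda^3,d,\sqrt n\}\Gamma^C$. The following holds with probability at least $1-Q^{-2}$. Let $\|W-W(0)\|_F\le D$, and for each $r$ let $I_r\subset[n]$ be a set of at most $2d$ indices tied at $w_r$. Then for all $\xi_{ri}\in[-1,1]$ and $v\in\R^n$,
\[
\frac1m\sum_{r=1}^m\Big\|\sum_{i\in I_r}\xi_{ri}v_ix_i\Big\|_2^2\le\frac\mu{200}\|v\|_2^2 .
\]
\end{lemma}

\begin{proof}
Fix $\rho\in[\epsilon_0,1]$ with $m\ge D^2/\rho^3$. By the Chernoff bound, with probability at least $1-Q^{-3}$, each $i$ has at most $4m\rho$ neurons with $|w_r(0)^\top x_i|\le2\rho$. Any other neuron at which $i$ is tied has moved by at least $\rho$. Hence
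\begin{equation}\label{eq:column}
\text{each $i$ lies in at most $4m\rho+D^2/\rho^2\le5m\rho$ of the sets $I_r$.}
\end{equation}
The left side of the lemma is then at most $5\rho\Lambda\|v\|_2^2$. Taking $\rho=\mu/(1000\Lambda)$ settles the case $m\ge D^2(1000\Lambda/\mu)^3$.

In the remaining case,
\[
n\min\{d,\sqrt n\}\Gamma^C\le m\le D^2(1000n/\mu)^3 .
\]
In particular $\log m\le C\ell$ and $Q^4\epsilon_0\sqrt{mn}\le D$. We use \eqref{eq:column} with $\rho=\mu/\ell^4$.

Call $A\in\{0,1\}^{m\times n}$ \emph{realizable} if it has at most $d/4$ ones in each row, and all its ones are ties of a single $W$ with $\|W-W(0)\|_F\le D$. The incidence matrix of the sets $I_r$ is a sum of nine realizable matrices. By the triangle inequality, it suffices to show that every realizable $A$ has $\|A\|^2\le\mu m/(81\cdot200)$.

Fix $A$ with $M\ge1$ ones, at most $d/4$ in each row. Let $\Pi_r$ be the projection onto the span of the inputs marked in row $r$. By Part 2 of Lemma~\ref{lem:data}, the matrix of these inputs has least singular value at least $Q^{-4}$. So if $W$ realizes $A$, then $\sum_r\|\Pi_rw_r\|_2^2\le Q^8\epsilon_0^2M\le D^2$, and hence
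\[
\sum_r\|\Pi_rw_r(0)\|_2^2\le4D^2 .
\]
The left side is a $\chi^2$ variable with $M$ degrees of freedom. Thus $A$ is realizable with probability at most $(4D/\sqrt M)^M$.

At most $m^{k_1}n^{k_2}(ek_1k_2/M)^M$ matrices have $M$ ones that all lie in some $k_1\times k_2$ submatrix. If $M^{3/2}\ge4e^2k_1k_2D$, the probability that one of them is realizable is at most $m^{k_1}n^{k_2}e^{-M}$. Sum this over $k_1,k_2\ge1$ and $M\ge C(k_1+k_2)\ell$, and note that deleting ones preserves realizability. With probability at least $1-Q^{-3}$, the number $M$ of ones in any $k_1\times k_2$ submatrix of any realizable $A$ satisfies
\[
M^{3/2}\le Ck_1k_2D\qquad\text{or}\qquad M\le C(k_1+k_2)\ell .
\]
In the first case, $M^2/(k_1k_2)\le CD\sqrt M\le CD\min\{\sqrt{md},(mnD)^{1/3}\}$. In the second, \eqref{eq:column} gives $M^2/(k_1k_2)\le C\ell(M/k_2+M/k_1)\le C\ell(5m\rho+n)$. By the lower bound on $m$, both bounds are at most $C\mu m/\ell^3$.

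Finally, let $b_1\ge\dots\ge b_k\ge0$ be the entries of a unit vector, and put $b_{k+1}=0$. This vector is a nonnegative combination of normalized indicator vectors, with total weight
\[
\sum_j(b_j-b_{j+1})\sqrt j=\sum_jb_j(\sqrt j-\sqrt{j-1})\le\sqrt{1+\log k}.
\]
Apply this to the two top singular vectors of $A$, which may be taken nonnegative. We get $\|A\|^2\le C\ell^2\max M^2/(k_1k_2)\le C\mu m/\ell$, where the maximum is over all submatrices. This is enough because $\ell$ is large.
\end{proof}

\begin{lemma}\label{lem:polystep}
On the good event and the event of Lemma~\ref{lem:ties}, inequality \eqref{eq:star} holds for every regular $k$, provided that $T\ge Q^6/\mu$.
\end{lemma}

\begin{proof}
Let $v=\res(k)$, which we may assume is nonzero. Put $\mathcal G_r(w)=m^{-1/2}a_r\sum_iv_i\phi(w^\top x_i)$. This function is $\sqrt{n/m}\,E$-Lipschitz, and
\[
\langle v,\res(k+T)-v\rangle=\sum_r\big[\mathcal G_r(w_r(k+T))-\mathcal G_r(w_r(k))\big].
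\]
Put $\varrho=6Q^4\eta\sqrt{n/m}\,E$. For each neuron, \emph{discard} all steps of the window from the first one that starts at norm less than $\varrho$ to the last such one, inclusive. By \eqref{eq:within}, the discarded steps have net displacement at most $3\varrho$.

Consider a kept step $V_{rj}=w_r(j+1)-w_r(j)$. Let $I_{rj}$ be the set of indices whose activation is not constant along it. These indices are tied at $w_r(k)$. They satisfy $|w_r(j)^\top z_i|\le3\|V_{rj}\|_2\le Q^{-4}\|w_r(j)\|_2$, so $|I_{rj}|\le2d$ by Part 4 of Lemma~\ref{lem:data}.

The step changes $\mathcal G_r$ by $\langle\bar g,V_{rj}\rangle$, where $\bar g=m^{-1/2}a_r\sum_iv_i\bar\theta_ix_i$ and $\bar\theta$ is the mean activation along the step. By \eqref{eq:within},
\[
\|\bar g+V_{rj}/\eta\|_2\le\frac{\gamma_{rj}+\epsilon_0E}{\sqrt m},\qquad
\text{where }\gamma_{rj}=\Big\|\sum_{i\in I_{rj}}(\bar\theta_i-\theta_{ri}(j))v_ix_i\Big\|_2 .
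\]
So the change is at most $-\|V_{rj}\|_2^2/(2\eta)+(\eta/m)(\gamma_{rj}^2+\epsilon_0^2E^2)$.

Set $\gamma_{rj}=0$ for discarded steps. For each $j$, Lemma~\ref{lem:ties} at $W(k)$ gives $\frac1m\sum_r\gamma_{rj}^2\le\mu E^2/200$. Also $\|U_r\|_2^2\le2T\sum_{j\text{ kept}}\|V_{rj}\|_2^2+18\varrho^2$. Summing over steps and neurons,
\[
\langle v,\res(k+T)-v\rangle\le-\frac{\|U\|_F^2}{4\Delta}+\Big(\frac\mu{200}+\epsilon_0^2\Big)\Delta E^2+\frac{9m\varrho^2}{2\Delta}+3\varrho\sqrt{nm}\,E .
\]
The last two terms add up to $(162Q^8n/T^2+18Q^4n/T)\Delta E^2\le C\mu\Delta E^2/Q$. So the right side is at most $-\|U\|_F^2/(4\Delta)+\mu\Delta E^2/64$. Moreover, $\|\res(k+T)-v\|_2^2\le n\|U\|_F^2\le\|U\|_F^2/(4\Delta)$. Expanding $\|\res(k+T)\|_2^2$ around $v$ gives \eqref{eq:star}.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ such that, in the setting of Theorem~\ref{thm:linear}, the following holds with probability at least $1-\delta$. If
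\[
m\ge n\cdot\min\{\Lambda^3,d,\sqrt n\}\cdot\Gamma^C,
\]
then \eqref{eq:rate} holds for all $y$ with $\|y\|_2\le\sqrt n$, all $\eta\in(0,Q^{-C}]$ and all $k\ge0$.
\end{theorem}

\begin{proof}
Both $\mu$ and $\Delta_0$ are at least $Q^{-O(1)}$, so $\eta\le Q^{-C}$ implies $T\ge Q^6/\mu$. Combine Lemmas~\ref{lem:ties}, \ref{lem:polystep} and~\ref{lem:window}. The total failure probability is at most $5Q^{-2}\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Take $\bar x_i=0$, $\sigma=1$ and $N=\lceil2nM/\delta\rceil$, so that the $N$ points are uniform on the sphere. Select the training inputs by rejection sampling. This takes $nM$ trials on average, so $N$ trials suffice with probability at least $1-\delta/2$. Parts 1 and 3 of Lemma~\ref{lem:data} give $\Lambda\le C\ell$. Now apply Theorem~\ref{thm:poly} with failure probability $\delta/2$.
\end{proof}

\section{Conclusion}

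After a small random perturbation of the inputs, nearly linear width is enough for gradient descent to fit arbitrary bounded labels exactly. The proof does not need the Gram matrix to be stable. It uses only that every residual direction is detected by many neurons, and that these neurons still detect it after they move.

\appendix

\section{Probability Tools}\label{app:tools}

We use the following standard facts.
\begin{itemize}
\item \emph{Chernoff.} Let $X$ be a sum of independent indicators. Then $\Pr[X\le\E X/2]\le e^{-\E X/8}$, and $\Pr[X\ge2b]\le e^{-b/3}$ for $b\ge\E X$.
\item \emph{Bernstein.} The mean of $b$ i.i.d.\ variables with variance at most $V$ and absolute value at most $B$ is within $\gamma$ of its expectation, except with probability $2\exp(-cb\gamma^2/(V+B\gamma))$.
\item \emph{Paley--Zygmund.} If $X\ge0$, then $\Pr[X\ge\E X/4]\ge\frac9{16}(\E X)^2/\E X^2$.
\item \emph{Gaussian vectors.} For $g\sim\N(0,I_k)$ we have $\Pr[|\|g\|_2-\sqrt k|>r]\le2e^{-cr^2}$ and $\Pr[\|g\|_2\le r]\le(2r/\sqrt k)^k$.
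\item \emph{Gaussian matrices.} A $d\times k$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt k+r$, except with probability $e^{-r^2/2}$.
\end{itemize}

\section{An Example Without Smoothing}\label{app:cube}

In Theorem~\ref{thm:eigen}, smoothing cannot be replaced by a lower bound on $\lambda=\lambda_{\min}(\E H(W(0)))$. The example concerns the Gram matrix near $W(0)$. It does not show that gradient descent fails.

\begin{proposition}
Let $k$ be large and $n=2^k$. Take the inputs $x_\xi=(1,\xi)/\sqrt{k+1}$ for $\xi\in\{\pm1\}^k$, padded with zeros to any dimension. Then $\lambda\ge ck^{-3}$. However, for every $m$, with probability at least $0.9$ there is $W$ such that
\[
\|W-W(0)\|_F\le n^{-1/60}\sqrt m\qquad\text{and}\qquad\lambda_{\min}(H(W))\le n^{-1/7}.
\]
\end{proposition}

\begin{proof}
We may ignore the padding. The matrix $\E H(W(0))$ is obtained by applying $t\mapsto t/4+t\arcsin(t)/(2\pi)$ to the inner products of the inputs. All Taylor coefficients of this function are nonnegative, and the one of degree $j=2(k+1)^2$ is at least $ck^{-3}$. Distinct inputs have inner product at most $1-2/(k+1)$ in absolute value. So the $j$-th entrywise power of the matrix of inner products is $\succeq I/2$, by diagonal dominance. The other entrywise powers are positive semidefinite, and hence $\lambda\ge ck^{-3}$.

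Let $v_\xi=n^{-1/2}\prod_j\xi_j$ and $G(w)=\sum_\xi v_\xi\one_{w^\top x_\xi\ge0}x_\xi$. Write $w=(b_0,\dots,b_k)$ and $Y_\xi=b_0+\sum_jb_j\xi_j$. Since $\sum_\xi v_\xi x_\xi=0$, almost surely each coordinate of $G(w)$ is bounded in absolute value by
\[
n^{-1/2}\Big|\sum_\xi\sgn(Y_\xi)\prod_{j\in S}\xi_j\Big|
\]
for some $S\subset[k]$ with $|S|\ge k-1$.

Replace $\sgn(Y)$ by $\frac2\pi\int_0^n\sin(tY)\,\mathrm dt/t$. The error is at most $C/(1+n|Y|)$, so the expected total error is at most $Cn^{-1/2}\log n$. Next,
\[
\Big|\sum_\xi\sin(tY_\xi)\prod_{j\in S}\xi_j\Big|\le n\prod_{j\in S}|\sin(tb_j)| .
\]
We have $\E|\sin(tZ)|\le\min\{t,2/\pi\}$, because the nonconstant Fourier coefficients of $|\sin|$ are nonpositive. Therefore
\[
\E_w\|G(w)\|_2\le Ck^2\big(\sqrt n\,(2/\pi)^k+n^{-1/2}\big)\le n^{-1/7},
\]
where we used $2\sqrt2/\pi<2^{-1/7}$.

A neuron has $\|G(w_r(0))\|_2>n^{-1/14}$ with probability at most $n^{-1/14}$. Form $W$ by moving all such neurons to the origin, where $G=0$. Then $v^\top H(W)v\le n^{-1/7}$. By Cauchy--Schwarz, $\E\|W-W(0)\|_F^2\le Cmkn^{-1/28}$, and Markov's inequality finishes the proof.
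\end{proof}

\section{Missing Proofs from Section~\ref{sec:linear}}\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:data}}

\emph{Part 1.} Except with probability $CNe^{-cd}$, every $i$ has $\|g_i\|_2\le2\sqrt d$ and $\|\zeta_i\|_2^2\ge1/2$. Since $\langle z_i,\zeta_i\rangle=\sigma\|\zeta_i\|_2^2$, this gives the first three bounds. Each $\langle\bar x_j,\zeta_i\rangle$ is a centered Gaussian of variance at most $1/d$. So the last bound fails with probability at most $Q^{-3}$.

\emph{Part 2.} Let $|I|\le d/4$ and condition on $\{z_j\}_{j\in I}$. Project $z_i$ onto the orthogonal complement of these vectors and $\bar x_i$. This shows that the distance is at least $\sigma/\sqrt d$ times the norm of a standard Gaussian vector of dimension at least $d/2$. So the distance is below $\sigma/2$ with probability at most $2e^{-cd}$, and below $Q^{-3}$ with probability at most $Q^{-d/2}$. There are at most $Q^{k+1}$ pairs $(i,I)$ with $|I|\le k$. A union bound proves both statements when $c_1$ is small.

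\emph{Part 3.} Use the bound for Gaussian matrices with $r=C\sqrt{d\ell}$, and a union bound over at most $Q^{2d}$ sets.

\emph{Part 4.} Put $\epsilon=Q^{-4}$ and take an $\epsilon$-net of the unit sphere of size at most $(3/\epsilon)^d$. If Part 1 holds and Part 4 fails, then some net point $w$ has $|w^\top z_i|\le4\epsilon$ for $2d$ indices. For fixed $w$ these events are independent, and each has probability at most $4\epsilon\sqrt d/\sigma$. The total probability is at most $(3/\epsilon)^d(4Q\epsilon)^{2d}=(48Q^{-2})^d$.

For large $C_0$, the failure probabilities add up to at most $Q^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:polynomial}}

Let $\vartheta$ be uniform on $[0,2\pi]$, and let $A$ be a nonzero real trigonometric polynomial of degree at most $K$. Then $e^{\mathrm iK\vartheta}A(\vartheta)$ is a polynomial in $e^{\mathrm i\vartheta}$ with at most $2K$ roots $r_j$. Hence
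\[
|A'/A|\le K+\sum_j|e^{\mathrm i\vartheta}-r_j|^{-1}.
\]
For $M\ge2K$, all roots are at distance at least $4K/M$ from $e^{\mathrm i\vartheta}$, except with probability $CK^2/M$. So $\Pr[|A'|>M|A|]\le CK^2/M$. This bound is trivial when $M<2K$ or $A=0$.

Now let $A$ take values in a normed space. Its coefficients span a subspace of dimension at most $2K+1$. An Auerbach basis of that subspace gives at most $2K+1$ linear functionals $\pi_j$ with $\max_j|\pi_j(b)|\le\|b\|\le\sum_j|\pi_j(b)|$. Apply the scalar bound to each $\pi_j(A)$, with $M/(2K+1)$ in place of $M$. This gives $\Pr[\|A'\|>M\|A\|]\le CK^4/M$.

Take $A(\vartheta)=P(w\cos\vartheta+g\sin\vartheta)$ for independent standard Gaussian vectors $w,g$. By rotation invariance,
\[
\Pr[\|\nabla P(w)g\|>M\|P(w)\|]\le CK^4/M .
\]
For fixed $w$, choose a functional $\pi$ of norm one such that $\pi\circ\nabla P(w)$ has the same operator norm as $\nabla P(w)$. Then $\pi(\nabla P(w)g)$ is Gaussian with standard deviation $\|\nabla P(w)\|$. So $\|\nabla P(w)g\|<\|\nabla P(w)\|/M$ has probability at most $1/M$. Hence
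\[
\Pr_w[\|\nabla P(w)\|>M^2\|P(w)\|]\le CK^4/M .
\]
Each of $P,\nabla P,\dots,\nabla^{K-1}P$ is a polynomial map into a finite-dimensional space with an iterated operator norm. Apply the last bound to all of them with $M=CK^5/\epsilon$. With probability at least $1-\epsilon$, we get $\|\nabla^jP(w)\|\le M^{2j}\|P(w)\|$ for every $j\le K$. Taylor's formula then gives
\[
\|P(w')-P(w)\|\le\big(e^{M^2\|w'-w\|_2}-1\big)\|P(w)\|\le\|P(w)\|/2
\]
whenever $\|w'-w\|_2\le1/(3M^2)$. \qed

\end{document}
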